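# Bayesian optimization with MCMC that does not mix: sample efficiency independent of the number of transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent methods for high dimensional Bayesian optimization move candidate points with a Markov chain. Their guarantees assume that the chain has converged, which can take exponentially many transitions. We remove this assumption. Our main result is a perturbation bound for reversible chains that holds at all times and needs no mixing. If the initial density is at most $e^\Lambda$ times the target density, an error $\delta$ in the log target changes the law of the chain by $O(\delta\sqrt{1+\Lambda})$, however long it runs. The dependence on $\Lambda$ is sharp, and a polynomial bound holds for simulated annealing with any cooling schedule. As a consequence, an algorithm that stores three candidate points competes with a Metropolis-Hastings chain run on the true, noiseless objective. Its regret bound does not depend on the number $N$ of transitions. For acceptance rules with nonlinear log odds, such as the probit rule underlying MCMC-BO, the same task requires $\Omega(N/(d\log d))$ evaluations or exponential computation in dimension $d$.

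## Introduction

Bayesian optimization (BO) is designed for objectives whose evaluations cost far more than computation. It fits a Gaussian process (GP) to the data and searches the fitted model for the next point to evaluate. Classical regret bounds assume that this search is exact, which in high dimension can require exponentially many candidate points.

MCMC-BO (Yi et al. 2024) replaces the candidate set by a few points that move under Markov chain Monte Carlo (MCMC) with an approximated acceptance ratio. Its regret analysis takes place at stationarity. On a multimodal objective, the exponential cost can then reappear as mixing time.

For a chain that does not mix, a natural benchmark is the *ideal chain*: the same chain, run for the same number $N$ of transitions, with free and exact access to the objective. How many noisy evaluations are needed to do as well? A step-by-step comparison asks for model error of order $N^{-1/2}$, and hence a number of evaluations proportional to $N$. This defeats the purpose of the model. We show that the dependence on $N$ can be removed entirely, and that the form of the acceptance rule decides when this is possible.

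**Contributions.** 1) We prove a sharp perturbation bound for reversible chains that is uniform in time and involves no mixing rate. It covers hitting probabilities and rare events, and we extend it to arbitrary cooling schedules. 2) We give a BO algorithm whose regret against the ideal chain is $\tilde O(\gamma_T\sqrt T)$ plus a polynomial learning cost. Neither term depends on $N$, and no maximization oracle is used. 3) We prove that no efficient algorithm has such a guarantee for acceptance rules with nonlinear log odds.

## Related Work

GP-UCB and GP Thompson sampling have regret bounds in terms of the information gain $\gamma_T$, given exact maximization (Srinivas et al. 2010; Chowdhury and Gopalan 2017). Trust regions and adaptive candidate sets make the search practical (Eriksson et al. 2019; Fan and Pleiss 2026). Among sampling methods, Yi et al. (2024) state the rate $\tilde O(\gamma_T\sqrt{dT})$ for sufficiently many transitions, and Bloor et al. (2026) assume exact Boltzmann samples. Our guarantee holds for every $N$.

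Standard perturbation bounds for approximate MCMC grow with either the running time or the convergence time of the chain (Mitrophanov 2005; Alquier et al. 2016; Rudolf and Schweizer 2018). Analyses of noisy annealing use increasingly accurate evaluations as the run continues (Gelfand and Mitter 1989; Bouttier and Gavra 2019). Perturbation of quadratic forms gives time-uniform bounds in $L^2$ (Kato 1966), but converting them directly to total variation costs a factor $e^{\Lambda/2}$. Our factor is $\sqrt{1+\Lambda}$. We know of no earlier bound of this form.

Several of our tools have precedents. Entropy dissipation controls slowly mixing chains in Liu et al. (2024). It is combined with Cauchy-Schwarz to study harmonic functions and electrical flows (Benjamini et al. 2015; Gurel-Gurevich, Nachmias, and Sachdeva 2026). Our Lemma 1 is an entropic relative of bilinear embeddings (Carbonaro and Dragičević 2017), and Lemma 4 follows the interpolation method of Stein (1970). Our sharpness example adapts trees known to make random walks sensitive (Benjamini 1991; Ding and Peres 2013; Hermon and Peres 2018). Evaluating only where a simulation meets an uncertain point is also an established idea (Li, Littman, and Walsh 2008; Conrad et al. 2016).

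## Methods

We maximize $f:\Omega\to\mathbb R$, where $\Omega$ is a standard Borel space with a reference probability measure $\rho$. The main example is $[0,1]^d$ with the uniform measure. In round $t$ we choose $x_t$ and observe $y_t=f(x_t)+\xi_t$, with conditionally $R$-sub-Gaussian noise.

### Gaussian Process

Let $k$ be a kernel with $k(x,x)\le1$, and assume that $f$ has RKHS norm at most $B$. In particular $|f|\le B$. With Gram matrix $K_t$ and $k_t(x)=[k(x_i,x)]_{i\le t}$, put
$$\mu_t(x)=k_t(x)^\top(K_t+I)^{-1}y_{1:t},\qquad \sigma_t^2(x)=k(x,x)-k_t(x)^\top(K_t+I)^{-1}k_t(x).$$
Let $\gamma_T=\sup\frac12\log\det(I+K_T)$, over all choices of $T$ points. For $\eta\in(0,1)$, define the width
$$w_t(x)=\Big(B+R\sqrt{\log\det(I+K_{t-1})+2\log(1/\eta)}\Big)\sigma_{t-1}(x).$$
We use two known facts. With probability at least $1-\eta$,
$$|f(x)-\mu_{t-1}(x)|\le w_t(x)\quad\text{for all }x,t\tag{1}$$
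(Abbasi-Yadkori 2012). Also $\sum_{t\le T}\sigma_{t-1}^2(x_t)\le4\gamma_T$ (Srinivas et al. 2010). Hence
$$\sum_{t\le T}w_t(x_t)^2\le4v_T^2\gamma_T,\qquad v_T=B+R\sqrt{2\gamma_T+2\log(1/\eta)}.\tag{2}$$

### Markov Chain Monte Carlo Method

Fix a proposal kernel $Q$ such that $\rho(dx)Q(x,dy)$ is symmetric. Gaussian steps, rejected when they leave the cube, are one example. Fix also an initial law $\nu\le e^{\Lambda_0}\rho$ and a schedule $0\le\beta_1\le\dots\le\beta_N\le\beta$.

The *chain on $f$* starts from $\nu$. At step $i$ it proposes $y\sim Q(x,\cdot)$ and accepts with probability
$$\tfrac12\,\alpha\big(\beta_i(f(y)-f(x))\big),$$
where the rule $\alpha:\mathbb R\to(0,1]$ is continuous and nondecreasing. The *log odds* of the rule are $G(z)=\log(\alpha(z)/\alpha(-z))$.

We call $\alpha$ a *Metropolis-Hastings (MH) rule* if $G(z)=z$. Any other positive slope can be absorbed into the schedule. Examples are the Metropolis rule $\min\{1,e^z\}$ and Barker's rule $1/(1+e^{-z})$. Under an MH rule, a step at inverse temperature $b$ is reversible with respect to $\pi_b\propto e^{bf}\rho$. For these chains we set
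$$\Lambda=1+\Lambda_0+2\beta B.\tag{3}$$
A uniform start has $\Lambda_0=0$.

MCMC-BO uses the probit rule $\alpha(z)=\min\{1,\Phi(z)/\Phi(-z)\}$, where $\Phi$ is the normal distribution function and $z$ is a standardized posterior difference. Its log odds are nonlinear.

### Approximation of the Ideal Chain

Algorithm 1 runs the chain on the posterior mean. It stores the current point, the proposal and the best point so far. Each round uses $O(mN)$ GP predictions.

> **Algorithm 1**
>
> **Input:** $Q$, $\nu$, a schedule, an MH rule, tolerance $\varepsilon$, number of runs $m$.
>
> For $t=1,\dots,T$:
> 1. Let $\hat f_t$ be $\mu_{t-1}$ clipped to $[-B,B]$.
> 2. Run the chain on $\hat f_t$ independently $m$ times, for $N$ transitions each.
> 3. If a starting point or proposal $x$ has $w_t(x)>\varepsilon$, stop the runs and set $x_t=x$. We call this a *learning round*.
> 4. Otherwise let $x_t$ maximize $\mu_{t-1}+w_t$ among the visited points.
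> 5. Observe $y_t$ and update the GP.

## Theoretical Analysis

The analysis has three parts: stability of reversible chains, the resulting regret bound, and limits on both. Proofs are in the appendices. Write $\ell(p)=\log(e/p)$.

**Definition 1.** A Markov kernel $P$ is *lazy* if $P(x,\{x\})\ge1/2$ for all $x$. If $P$ is reversible with respect to a probability measure $\pi$, its *flow* $F$ is the symmetric measure $\pi(dx)P(x,dy)$ restricted to $x\ne y$. Two reversible kernels are *$\delta$-close* if
$$e^{-\delta}\pi\le\tilde\pi\le e^\delta\pi,\qquad e^{-\delta}F\le\tilde F\le e^\delta F.$$

**Theorem 1.** *Let a chain start from $\nu$ and use lazy reversible kernels $P_1,\dots,P_J$ in turn, each for any number of steps, with $N$ steps in total. Suppose that their reversing measures satisfy*
$$\nu\le e^{a_1}\pi_1,\qquad\pi_{j-1}\le e^{a_j}\pi_j\ \ (j\ge2),\qquad\textstyle\sum_ja_j\le\Lambda.$$
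*Obtain a second chain by replacing each $P_j$ with a lazy reversible kernel that is $\delta$-close to it. For a measurable set $S$, consider either of the events*
$$\{X_N\in S\},\qquad\{X_i\in S\text{ for some }0\le i\le N\},\tag{4}$$
*and let $p,\tilde p$ be its probabilities under the two chains. With $\theta=50J\delta$,*
$$|\tilde p-p|\le\theta\sqrt{1+\Lambda}.\tag{5}$$
*If $\theta\le1$ and $p>0$, then also*
$$\Big|\sqrt{\ell(\tilde p)}-\sqrt{\ell(p)}\Big|\le\theta\sqrt{\Lambda+\ell(p)}.\tag{6}$$

For a single kernel, this gives
$$\sup_N\|\nu P^N-\nu\tilde P^N\|_{TV}\le50\,\delta\sqrt{1+\Lambda}.$$
On a finite space one may take $\Lambda=\log(1/\min\pi)$, for every starting point. The chain need not even be irreducible.

The idea is that a perturbation of the flow acts only through the net movement of probability. In a reversible chain, net movement dissipates relative entropy. At most $\Lambda$ can be dissipated over the entire run.

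Theorem 1 applies to MH chains on $f$ and $\tilde f$ with $\|f-\tilde f\|_\infty\le\varepsilon$. Indeed, $e^u\alpha(u'-u)$ is symmetric and nondecreasing in $(u,u')$, and adding $s$ to both arguments multiplies it by $e^s$. After normalization, the two kernels are therefore $2\beta\varepsilon$-close. Since $\pi_b\le e^{2B(b'-b)}\pi_{b'}$ for $b\le b'$, the value (3) is valid. Here $J$ is the number of distinct temperatures. The next theorem removes the dependence on $J$.

**Theorem 2.** *Let $|f|,|\tilde f|\le B$ and $\|f-\tilde f\|_\infty\le\varepsilon$. For the Metropolis rule, any nondecreasing schedule bounded by $\beta$, and either event in (4),*
$$|\tilde p-p|\le C_0\,\Lambda^{9/4}\sqrt{\beta\varepsilon},$$
*where $\Lambda$ is given by (3) and $C_0$ is an absolute constant.*

Now let $f^\star$ be any level such that the ideal chain visits $\{f\ge f^\star\}$ with probability at least $p$. The algorithm is given $p$ but not $f^\star$. Define
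$$R_T=\sum_{t\le T}\big(f^\star-f(x_t)\big)_+.$$
For $p=1/2$, the benchmark is the median of the best value that the ideal chain finds.

**Theorem 3.** *Suppose the schedule has $J$ distinct values. Run Algorithm 1 with*
$$m=\Big\lceil\frac{21}p\log\frac T\eta\Big\rceil,\qquad\frac1\varepsilon=100J\beta\sqrt{\ell(p)(\Lambda+\ell(p))}.$$
*With probability at least $1-2\eta$,*
$$R_T\le4v_T\sqrt{T\gamma_T}+\frac{8Bv_T^2\gamma_T}{\varepsilon^2}.$$
*For the Metropolis rule and an arbitrary schedule, the same holds with $1/\varepsilon=4C_0^2\beta\Lambda^{9/2}/p^2$.*

For example, take a uniform start, one inverse temperature $\beta\ge1$, and constant $B,R,p$. Then
$$R_T=\tilde O\big(\gamma_T\sqrt T+\beta^3\gamma_T^2\big).$$
Increasing $N$ strengthens the benchmark and leaves this bound unchanged. The dimension has no explicit role in it.

The tolerance $\Lambda^{-1/2}$ in Theorem 1 cannot be enlarged, even if the perturbed chain runs polynomially longer.

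**Theorem 4.** *Let $L\to\infty$, and let $\delta\le1/2$ satisfy $\delta\sqrt L\to\infty$. There are lazy Metropolis kernels $P,\tilde P$ whose unnormalized log targets differ by at most $\delta$, and a start $\nu\le e^{L+2}\pi$, such that*
$$\|\nu P^N-\nu\tilde P^{N'}\|_{TV}\to1\quad\text{uniformly over }N,N'\in[L^2,L^{10}].$$

Finally, linear log odds are necessary for Theorem 3, whatever algorithm is used. Suppose the kernel $k$ is available as a black box. An algorithm *touches* a point if it passes that point to $k$ or evaluates $f$ there.

**Theorem 5.** *Let $\alpha$ have continuously differentiable log odds that are not linear. There are $c,C>0$ such that, for all $d\ge3$ and $N\ge Cd\log d$, there is a family of instances $(k_s,f_s)$ on a $d$-dimensional discrete torus with the following properties.*

1. *Each $k_s$ has rank at most $d+2$, with $k_s(x,x)\le1$ and $\|f_s\|_{k_s}\le C$. The noise is standard Gaussian and $\Lambda_0\le3d$.*
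2. *The chain on $f_s$ with rule $\alpha$ and inverse temperature $d$ reaches a common level $f^\star$ within $N$ transitions with probability at least $1/2$.*
3. *Let $T\le cN/(d\log d)$. Every algorithm that touches at most $2^{d-3}$ points has $R_T\ge T$ with probability at least $3/4$ on some instance.*

The theorem covers the probit rule with a constant comparison variance. For an MH rule with the same parameters, Algorithm 1 touches $\tilde O(NT)$ points and has regret $\tilde O(d\sqrt T+d^5)$.

## Conclusion and Future Work

A reversible chain can be run on a fitted model for arbitrarily many transitions without needing a more accurate model. This gives a regret guarantee for MCMC-based BO with no convergence assumption. Among the acceptance rules considered here, it requires linear log odds.

Theorem 1 also applies outside BO. If $f$ is an average of $n$ terms in $[0,1]$, replacing one term changes the law of a uniformly started Metropolis chain by at most $100\beta\sqrt{1+\beta}/n$, at every time.

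We do not claim that the exponents in Theorem 2 or the learning cost in Theorem 3 are optimal. Determining them, and treating batches of evaluations, remain open.

## Appendix A: Theoretical Analysis

### A.1 Stability of Reversible Chains

Fix a lazy kernel $P$, reversible with respect to $\pi$, with flow $F$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$, and $\nabla u(x,y)=u(y)-u(x)$. By symmetry of $F$,
$$\langle u,(P-I)u'\rangle=-\tfrac12\int\nabla u\,\nabla u'\,dF.\tag{7}$$
Fix a measurable set $A$, possibly empty, and let $\bar P$ be $P$ stopped on $A$. For $p\in(0,1]$ and $\Lambda\ge0$, put
$$\ell=\ell(p),\qquad\Theta=p\sqrt{\ell(\Lambda+\ell)}.$$

**Definition 2.** A triple $(\nu,g,n)$ is *admissible* if:

- the measure $\nu$ has mass at most $1$, and $\nu\le e^\Lambda\pi$ on $A^c$;
- the function $g:\Omega\to[0,1]$ is constant on $A$;
- $\nu\bar P^ng\le p$.

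For such a triple, let $h_t$ be the density of $\nu\bar P^t$ on $A^c$, extended by zero on $A$. Let $\phi_t=\bar P^{n-t}g$. Then
$$h_{t+1}=1_{A^c}Ph_t,\qquad\phi_t=P\phi_{t+1}\text{ on }A^c,\qquad h_t\le e^\Lambda,\qquad\langle h_t,\phi_t\rangle\le p.$$

**Lemma 1.** *For every admissible triple,*
$$\sum_{t=0}^{n-1}\int|\nabla h_t|\,|\nabla\phi_{t+1}|\,dF\le16\,\Theta.$$

*Proof.* For numbers $a,u\ge0$, define
$$\Psi_a(u)=(u+p)\log\frac{u+p}{a+p}-u+a.$$
These convex functions differ from one another by affine functions, and
$$\big(\sqrt{u+p}-\sqrt{a+p}\big)^2\le\Psi_a(u)\le(u-a)\log\frac{u+p}{a+p}.\tag{8}$$
For a bounded function $u\ge0$, let
$$\Gamma u(x)=\int\big(\sqrt{u(y)+p}-\sqrt{u(x)+p}\big)^2P(x,dy).$$
We claim that, pointwise,
$$P\Psi_a(u)-\Psi_a(Pu)\ge\tfrac12\Gamma u.\tag{9}$$
The left side does not depend on $a$, so at the point $x$ we may take $a=Pu(x)$. By (8), it is then at least the variance of $\sqrt{u+p}$ under $P(x,\cdot)$. This variance is half the mean squared difference of two independent copies. Retaining the cases where exactly one copy stays at $x$ gives at least $P(x,\{x\})\Gamma u(x)$. Laziness proves (9).

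*The forward sum.* We have $\Psi_0(h_{t+1})\le\Psi_0(Ph_t)$, and $\Psi_0(h_t)$ vanishes on $A$. Thus (9) and reversibility give
$$\tfrac12\langle\phi_{t+1}+p,\Gamma h_t\rangle\le\langle\phi_t+p,\Psi_0(h_t)\rangle-\langle\phi_{t+1}+p,\Psi_0(h_{t+1})\rangle.$$
By (8), $\Psi_0(h_0)\le(\Lambda+\ell)h_0$. Also $\langle\phi_0+p,h_0\rangle\le2p$. Summing over $t$,
$$S_1:=\sum_t\langle\phi_{t+1}+p,\Gamma h_t\rangle\le4p(\Lambda+\ell).$$

*The backward sum.* By (9),
$$\tfrac12\langle h_t,\Gamma\phi_{t+1}\rangle\le\nu\bar P^{t+1}\Psi_0(\phi_{t+1})-\nu\bar P^t\Psi_0(\phi_t).$$
Since $\Psi_0(g)\le\ell g$, these terms sum to at most $p\ell$.

Next let $a$ be the value of $g$ on $A$, with $a=0$ if $A$ is empty. Then $\Psi_a(\phi_t)\le\Psi_a(P\phi_{t+1})$ everywhere, so
$$\tfrac12\langle1,\Gamma\phi_{t+1}\rangle\le\langle1,\Psi_a(\phi_{t+1})\rangle-\langle1,\Psi_a(\phi_t)\rangle.$$
Since $\Psi_a(g)\le\ell$, these terms sum to at most $\ell$. Together,
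$$S_2:=\sum_t\langle h_t+p,\Gamma\phi_{t+1}\rangle\le4p\ell.$$

*Combining the sums.* For $u=h_t$ and $u=\phi_{t+1}$, factor
$$|\nabla u|=\big|\nabla\sqrt{u+p}\big|\,\big(\sqrt{u(x)+p}+\sqrt{u(y)+p}\big).$$
Pair the difference factor of each function with the sum factor of the other. Cauchy-Schwarz and the symmetry of $F$ bound the required sum by $\sqrt{4S_1}\sqrt{4S_2}\le16\Theta$. ∎

**Lemma 2.** *For every admissible triple with $n\ge1$,*
$$|\nu\bar P^{n-1}(\bar P-I)g|\le8\Theta/n.$$

*Proof.* For each $t<n$, the quantity inside the absolute value equals $\langle h_t,(P-I)\phi_{t+1}\rangle$. Average over $t$, and apply (7) and Lemma 1. ∎

**Lemma 3.** *For every admissible triple and measurable $\psi$ with $|\psi|\le1$,*
$$\Big|\sum_{t=0}^{n-1}\langle h_t,\psi(\phi_t-\phi_{t+1})\rangle\Big|\le34\,\Theta.$$

*Proof.* By splitting $\psi$ into its positive and negative parts, it suffices to prove the bound $17\Theta$ when $0\le\psi\le1$. We may set $\psi=0$ on $A$. Let $r=\lceil n/2\rceil$.

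For $t<r$, the triple $(\psi h_t\pi,g,n-t)$ is admissible. By Lemma 2, the $t$-th term has absolute value at most $8\Theta/(n-t)$. Since $n-t\ge r$, these terms contribute at most $8\Theta$.

Summation by parts turns the remaining terms into
$$\langle h_r,\psi\phi_r\rangle-\langle h_n,\psi\phi_n\rangle+\sum_{t=r}^{n-1}\langle h_{t+1}-h_t,\psi\phi_{t+1}\rangle.$$
Both boundary inner products lie in $[0,p]$, so their difference has absolute value at most $\Theta$. The triple $(\nu,\psi\phi_{t+1},t+1)$ is admissible, so Lemma 2 bounds the $t$-th summand by $8\Theta/(t+1)$. There are at most $r$ summands, and they contribute at most $8\Theta$. ∎

*Proof of Theorem 1.* We may assume $\theta\le1$, since otherwise (5) is trivial. In each stage, interpolate linearly:
$$\pi_z=(1-z)\pi+z\tilde\pi,\qquad F_z=(1-z)F+z\tilde F,\qquad z\in[0,1].$$
These define a lazy reversible kernel $P_z$. The logarithmic derivatives of their densities,
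$$\psi(x)=\partial_z\log\pi_z,\qquad\kappa(x,y)=\partial_z\log F_z,$$
are bounded in absolute value by $e^\delta-1\le1.02\,\delta$, and $\kappa$ is symmetric.

Let $p_z$ be the probability of the event under the interpolated chain. The path laws for different $z$ are mutually absolutely continuous, so we may assume $p_z>0$ throughout. For the first event in (4) take $A=\emptyset$, and for the second take $A=S$. In both cases, $p_z$ is the probability that the stopped chain ends in $S$.

Fix $z$ and a stage, of length $n$. Let $\nu'$ be the law of the stopped chain at the start of that stage. Let $g$ be the probability of ending in $S$, as a function of the state at the end of the stage. Stationarity preserves upper bounds on densities, and interpolation increases each $a_j$ by at most $2\delta$. Hence $(\nu',g,n)$ is admissible for $P_z$, with parameters $p_z$ and $\Lambda+2J\delta\le\Lambda+0.04$.

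Off the diagonal, $\partial_zP_z(x,dy)=(\kappa(x,y)-\psi(x))P_z(x,dy)$. By the product rule, the stage contributes to $\partial_zp_z$ the amount
$$-\frac12\sum_t\int\kappa\,\nabla h_t\,\nabla\phi_{t+1}\,dF_z-\sum_t\langle h_t,\psi(\phi_t-\phi_{t+1})\rangle_{\pi_z}.$$
Apply Lemmas 1 and 3 and sum over the $J$ stages. Since $1.02\,(8+34)\sqrt{1.04}<50$, we obtain, with $\ell_z=\ell(p_z)\ge1$,
$$|\partial_zp_z|\le\theta\,p_z\sqrt{\ell_z(\Lambda+\ell_z)}.\tag{10}$$
As $p_z\ell_z\le1$, the right side is at most $\theta\sqrt{1+\Lambda}$. This proves (5).

Inequality (10) also gives $|\partial_z\ell_z|\le\theta(\Lambda+\ell_z)$, so $\Lambda+\ell_z\le e(\Lambda+\ell_0)$. Using (10) once more,
$$\big|\partial_z\sqrt{\ell_z}\big|\le\tfrac\theta2\sqrt{\Lambda+\ell_z}\le\theta\sqrt{\Lambda+\ell_0}.$$
Integration proves (6). ∎

### A.2 Arbitrary Cooling Schedules

In this subsection $C$ denotes an absolute constant, $\Lambda\ge1$, and $P_b$ is the lazy Metropolis kernel on $f$ at inverse temperature $b$.

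**Lemma 4.** *Let $b_0\ge0$, and let $\nu$ be a probability measure with $\nu\le e^\Lambda\pi_{b_0}$ on $A^c$. Let $g:\Omega\to[0,1]$ be constant on $A$. For every $n\ge1$, the function $q(b)=\nu\bar P_b^ng$ satisfies $|q''(b_0)|\le CB^2\Lambda^2$.*

*Proof.* Off the diagonal,
$$P_b(x,dy)=\tfrac12e^{-b(f(x)-f(y))_+}Q(x,dy).$$
Use this formula, with rows summing to one, to extend $P_b$ analytically to $b=b_0+z$, where $|z|\le r:=1/(100B)$. For real $z$ it remains a Markov kernel, so $|q|\le1$ on the real diameter of this disc.

Work in the subspace of $L^2(\pi_{b_0})$ of functions vanishing on $A$. There $I-\bar P_b=M^{-1}D$, where $M$ is multiplication by $e^{zf}$ and
$$\langle Du,u\rangle=\tfrac12\int e^{z\min\{f(x),f(y)\}}|\nabla u|^2\,dF_{b_0}.$$
For a unit vector $u$, let $E=\frac12\int|\nabla u|^2dF_{b_0}$. Laziness gives $E\in[0,1]$. Moreover,
$$|\langle Mu,u\rangle-1|\le0.011,\qquad|\langle Du,u\rangle-E|\le0.011E.$$
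If $\lambda\ne0$ and $\operatorname{dist}(\lambda,[0,1])\ge|\lambda|/4$, it follows that $|\langle(\lambda M-D)u,u\rangle|\ge|\lambda|/5$. Therefore
$$\|(\lambda-M^{-1}D)^{-1}\|\le C/|\lambda|.$$

Write $\bar P_b^n$ as the Cauchy integral of $(1-\lambda)^n$ against this resolvent, along the boundary of
$$\{|\arg\lambda|\le\pi/6,\ |\lambda|\le3/2\}\ \cup\ \{|\lambda|\le1/n\}.$$
On the straight parts $|1-\lambda|\le e^{-|\lambda|/10}$, and on the arcs $|1-\lambda|^n\le e$. Hence $\|\bar P_b^n\|\le C$. Subtracting from $g$ its value on $A$, we get $|q|\le Ce^\Lambda$ on the whole disc.

Apply the two-constants theorem in each half-disc. From a point with $|z|\le r/(2\Lambda)$, the semicircle has harmonic measure at most $C/\Lambda$. Thus $|q|\le C$ for $|z|\le r/(2\Lambda)$. Cauchy's estimate completes the proof. ∎

*Proof of Theorem 2.* We round the schedule at random, independently of the objective. At level $j$, divide $[0,\beta]$ into $2^j$ equal cells and draw an independent uniform threshold in each. Replace $\beta_i$ by $\beta2^{-j}$ times the number of thresholds below $\beta_i$. The result is nondecreasing and has at most $2^j+1$ values.

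Let $p^{(j)}$ be the probability of the event for the chain on $f$, averaged over this rounding. Since $N$ is finite, $p^{(j)}\to p$.

Couple levels $j+1$ and $j$ by keeping, at random, one of the two thresholds $\tau<\tau'$ in each level-$j$ cell. The steps with $\tau<\beta_i\le\tau'$ form a time interval. At level $j+1$ they use the midpoint of the cell. At level $j$ they all use one of its two endpoints, each with probability $1/2$. No other steps change.

Make these changes one cell at a time. The schedule stays nondecreasing as the value $b$ on that time interval ranges over the cell. The law entering the interval is thus at most $e^\Lambda\pi_b$ on $A^c$, and Lemma 4 applies. The first-order Taylor term has mean zero. Each cell therefore changes the averaged probability by at most $CB^2\Lambda^2\beta^24^{-j}\le C\Lambda^44^{-j}$. Summing over cells and finer levels,
$$|p-p^{(j)}|\le C\Lambda^42^{-j}.$$
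The same holds for $\tilde f$. Applying (5) to each rounded schedule gives
$$|p-\tilde p|\le C\Lambda^42^{-j}+C2^j\beta\varepsilon\sqrt\Lambda.$$
We may assume $0<\beta\varepsilon\le1$. Choose $2^j$ within a factor of two of $\Lambda^{7/4}/\sqrt{\beta\varepsilon}$. ∎

### A.3 Regret

*Proof of Theorem 3.* For the analysis only, define
$$\tilde f_t(x)=\begin{cases}\hat f_t(x),&|\hat f_t(x)-f(x)|\le\varepsilon,\\ f(x),&\text{otherwise.}\end{cases}$$
This function is determined before round $t$. It is bounded by $B$ and is always within $\varepsilon$ of $f$. Condition on the past, and let $\tilde p$ be the probability that the chain on $\tilde f_t$ visits $S=\{f\ge f^\star\}$.

For the first choice of $\varepsilon$, write $\ell=\ell(p)$. Theorem 1 applies with $\theta=(\ell(\Lambda+\ell))^{-1/2}\le1$. The ideal chain succeeds with probability at least $p$, so (6) gives
$$\sqrt{\ell(\tilde p)}\le\sqrt\ell+1/\sqrt\ell.$$
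Hence $\tilde p\ge e^{-3}p\ge p/21$. For the second choice, Theorem 2 gives $\tilde p\ge p/2$.

Couple the algorithm's runs with $m$ runs on $\tilde f_t$, using the same random numbers. With probability at least $1-T(1-p/21)^m\ge1-\eta$, one of the latter runs visits $S$ in every round. Assume this event and (1).

In a round that is not a learning round, every starting point and proposal has $w_t\le\varepsilon$. So $\hat f_t=\tilde f_t$ at all these points, and the coupled runs coincide. The algorithm therefore visits some $x\in S$, and
$$f^\star\le\mu_{t-1}(x)+w_t(x)\le\mu_{t-1}(x_t)+w_t(x_t)\le f(x_t)+2w_t(x_t).$$
By (2) and Cauchy-Schwarz, these rounds contribute at most $4v_T\sqrt{T\gamma_T}$. By (2) again, there are at most $4v_T^2\gamma_T/\varepsilon^2$ learning rounds. Each contributes at most $2B$. ∎

## Appendix B: Lower Bounds

### B.1 Sharpness

*Proof of Theorem 4.* Take a complete binary tree of depth $L$ and add a midpoint to each edge. Propose each neighbor with probability $1/3$, and otherwise stay. Start at the root. Let $P$ have log target zero. Let $\tilde P$ have log target $-\delta$ at the midpoints of right edges and zero elsewhere. There are fewer than $2^{L+2}$ states, so $\nu\le e^{L+2}\pi$.

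The chain $\tilde P$ is a random walk on an electrical network. In suitable units, left edges have resistance $1$ and right edges have resistance $e^\delta$. The first leaf it reaches is distributed according to the unit current from the root to the leaves.

At each branching vertex, the two child subtrees have the same effective resistance $r$ to their leaves, and $r\le e^\delta$ by induction. The fraction of current going left is
$$\frac{e^\delta+r}{1+e^\delta+2r}\ge\frac12+\frac\delta{16}.$$
This fraction depends only on the depth, so the turns leading to the first leaf are independent. Under $P$ they are independent and fair.

Observe either chain at successive distinct original vertices. Away from the leaves, its depth increases with probability at least $(1+e^{-\delta})/(2+e^{-\delta})>0.6$. The mean time between observations is bounded. So the chain reaches a leaf by time $L^2$ with probability $1-O(1/L)$.

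By gambler's ruin, each later excursion from the leaves reaches depth $\lfloor L/2\rfloor$ with probability $e^{-\Omega(L)}$. With probability $1-o(1)$, the first $\lfloor L/2\rfloor$ turns of the current position therefore agree with those of the first leaf at all times in $[L^2,L^{10}]$.

For that leaf, the number of left turns among the first $\lfloor L/2\rfloor$ has variance at most $L$ under either chain. The two means differ by $\Omega(\delta L)$. Since $\delta\sqrt L\to\infty$, Chebyshev's inequality separates the two laws. ∎

### B.2 Acceptance Rules with Nonlinear Log Odds

*Proof of Theorem 5.* All constants may depend on $\alpha$.

*A small perturbation creates a drift.* The log odds $G$ are odd and not linear, so there are $a,a'$ with $G'(a)>G'(a')$. Let $u:\mathbb Z\to\mathbb R$ have period four and successive values $0,a,a+a',a'$. Let $e(i)=1\{i\equiv1\bmod4\}$.

Consider the chain on $u+\zeta e$ with inverse temperature one and proposals $\pm1$. Let $r_i,l_i$ be its probabilities of moving right and left from residue $i$. Then
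$$\log\frac{\prod_ir_i}{\prod_il_i}=G(a+\zeta)+G(a'-\zeta)-G(a)-G(a')=\big(G'(a)-G'(a')\big)\zeta+o(\zeta).$$
By the Markov chain tree formula (see also Derrida 1983), its speed is
$$V(\zeta)=4\Big(\prod_ir_i-\prod_il_i\Big)\Big/Z(\zeta).$$
Here $Z$ is the total weight of rooted spanning trees of the chain modulo four, which is positive and continuous. Thus $V(\zeta)=V_0\zeta+o(\zeta)$ with $V_0>0$.

Solving the Poisson equation modulo four gives a periodic function $\chi$, uniformly bounded for small $\zeta$, such that $X_t+\chi(X_t)-V(\zeta)t$ is a martingale.

*The instances.* For a large constant $M$, put
$$\zeta=\sqrt{Md\log d/N},\qquad K=4\lceil V_0\zeta N/d\rceil.$$
Taking the constant $C$ of the theorem large compared with $M$ makes $\zeta$ small and $K$ large. Let $\Omega=(\mathbb Z/K\mathbb Z)^d$, with coordinates in $(-K/2,K/2]$. A proposal changes one uniformly chosen coordinate by $\pm1$. Start uniformly on $\{x:\max_j|x_j|\le K/20\}$, so that $\Lambda_0\le d\log20\le3d$.

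Let $U=|a|+|a'|+1$. For $s\in\{\pm1\}^d$, define
$$A_s=\{x:K/8<s_jx_j<3K/8\text{ for all }j\},$$
$$f_s^0(x)=\frac1d\sum_j\big(u(x_j)+\zeta s_je(x_j)\big),\qquad f_s=f_s^0+(2U+1)1_{A_s}.$$
The sets $A_s$ are disjoint. With $f^\star=U+1$, we have $f_s\ge f^\star$ on $A_s$ and $f_s\le f^\star-1$ elsewhere. Let $k_s$ have the feature map
$$\frac1{\sqrt3}\Big(\frac{\sum_ju(x_j)}{Ud},\ \frac{e(x_1)}{\sqrt d},\dots,\frac{e(x_d)}{\sqrt d},\ 1_{A_s}(x)\Big).$$
Property 1 follows.

*The chain succeeds.* First run it on $f_s^0$ and lift each coordinate to $\mathbb Z$. Coordinate $j$ follows the walk above with parameter $s_j\zeta$, and is updated with probability $1/d$ at each step. Its displacement after $N$ steps is the sum of three terms:

- the drift $V(s_j\zeta)N/d$, which is within $K/100$ of $s_jK/4$;
- a bounded term, which is at most $K/100$ in absolute value;
- a martingale with bounded increments and total conditional variance $O(N/d)$.

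Since $K=O(N/d)$, Freedman's inequality shows that the martingale exceeds $K/50$ in absolute value with probability at most $2\exp(-c'K^2d/N)$. For large $M$ this is at most $1/(2d)$. A union bound gives $X_N\in A_s$ with probability at least $1/2$.

Before the chain enters $A_s$, replacing $f_s^0$ by $f_s$ only increases the acceptance probability of proposals into $A_s$. Under the natural coupling, the chain on $f_s$ enters no later. This proves property 2.

*Other algorithms fail.* Let $k_0$ omit the last feature, and let $f_0=\frac1d\sum_ju(x_j)$. Run the algorithm on $(k_0,f_0)$, stopping it if it would exceed its budget. It touches at most $2^{d-3}$ of the $2^d$ sets $A_s$. Fix an $s$ for which $A_s$ is touched with probability at most $1/8$.

Since $\|f_s^0-f_0\|_\infty\le\zeta$, the transcripts of $T$ rounds on $(k_0,f_s^0)$ and $(k_0,f_0)$ have relative entropy at most $T\zeta^2/2$. Suppose that
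$$T\le\frac1{16\zeta^2}=\frac N{16Md\log d}.$$
Pinsker's inequality then bounds their total variation distance by $1/8$.

The instances $(k_s,f_s)$ and $(k_0,f_s^0)$ give identical answers until $A_s$ is touched. On $(k_s,f_s)$, the algorithm therefore touches $A_s$ with probability at most $1/4$. If it does not, every round has regret at least one. This proves property 3. ∎
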